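# How to Beat the Sine as an Activation Function

Claude

*Autonomous unpublished manuscript*

## Abstract

We estimate the number of neurons that a network with one hidden layer needs in order to approximate, within $1/n$, every function of $s$ variables with $r$ bounded derivatives. For the sine this number has order $n^{s/r}$, which is usually called optimal. We show that several classical activation functions do better. For the Gaussian with free weight matrices and the product of two logistic functions when $s\ge3$, and for $\cos x^2$ in every dimension, the number is $n^{s/r}/\log n$, up to a factor $\log\log n$. For $s\ge 3$, nearly the same upper bound holds for every nonzero, smooth, decaying activation function of two or more variables. The results follow from a general theorem on sparse approximation in Hilbert space.

## 1 INTRODUCTION

Mhaskar and Micchelli [13] asked how the choice of activation function affects the number of neurons needed to approximate all functions of a given smoothness. To treat ordinary and radial basis networks together, they considered neurons $\phi(Ax+t)$, where $\phi$ is a function of $d$ variables and the $d\times s$ matrix $A$ is a parameter. Their benchmark was the sine, which needs $\mathcal O(n^{s/r})$ neurons for accuracy $1/n$. Mhaskar [12] later reached this benchmark with every smooth nonpolynomial activation function. No method whose parameters depend continuously on the target can improve on it [2].

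The quantity studied in [13], however, involves no continuity requirement. It therefore remains to decide whether the familiar smooth activation functions are all equally good. We prove that they are not. For the Gaussian in dimension $s\ge3$, the number of neurons lies between
$$c_1\,\frac{n^{s/r}}{\log n}\qquad\text{and}\qquad c_2\,\frac{n^{s/r}\log\log n}{\log n},$$
whereas the sine, and the Gaussian with $A$ fixed as the identity, need $cn^{s/r}$. The lower bounds place no restriction on the size of the weights.

The improvement comes from redundancy. At resolution $1/N$ a function has about $N^s$ degrees of freedom. A sigmoidal neuron is located by a hyperplane and an isotropic radial neuron by a point, and in either case there are about $N^s$ distinguishable locations. With $d\ge2$, a neuron can concentrate near an affine subspace of codimension two. There are about $N^{2s-2}$ of these, so for $s\ge3$ the choice of each neuron carries about $\log N$ spare bits. The difficulty is to show that these bits can be used for *every* target, although the family of neurons is neither random nor designed for the purpose.

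Section 2 fixes notation and recalls earlier work. Section 3 proves the general theorem, and Section 4 turns it into a criterion for activation functions. The criterion is verified in Section 5. Section 6 contains the lower bounds, and Section 7 says what remains open.

## 2 CLASSICAL ACTIVATION FUNCTIONS

Let $r,s\ge1$ be integers, let $Q=[-1,1]^s$, and let $\|\cdot\|$ be the uniform norm on $Q$. The class $W_r^s$ consists of the $f\in C^r(Q)$ with $\sum_{|\alpha|\le r}\|\partial^\alpha f\|\le1$. For a continuous $\phi:\mathbf R^d\to\mathbf R$, a *network with $m$ neurons* is a function

$$(2.1)\qquad P(x)=\sum_{j=1}^m a_j\,\phi(A_jx+t_j),\qquad a_j\in\mathbf R,\ A_j\in\mathbf R^{d\times s},\ t_j\in\mathbf R^d .$$

Writing $\Pi_{m,\phi}$ for the set of these, we put, following [13],

$$(2.2)\qquad \tilde E_{n,\phi}(W_r^s):=\min\Big\{m:\ \sup_{f\in W_r^s}\ \inf_{P\in\Pi_{m,\phi}}\|f-P\|\le 1/n\Big\}.$$

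The letters $c,c_1,\dots$ denote positive constants that may change from line to line. They may depend on $r,s,\phi$ and on fixed exponents, but not on the target or on the large parameters $n$ and $N$. We write $\|\cdot\|_2$ for the $L^2$ norm on the whole space, and normalize Fourier transforms by $F(x)=\int\hat F(\xi)e^{i\xi\cdot x}d\xi$. A prime on a random object denotes an independent copy.

We shall use Mhaskar's theorem ([12]; see also [15, Theorem 6.8]). If $d=1$ and $\phi$ is infinitely differentiable and not a polynomial on some interval, then for all $r,s\ge1$,

$$(2.3)\qquad \tilde E_{n,\phi}(W_r^s)\le c\,n^{s/r}.$$

Recent work reaches this order with fixed hidden layers; see, for example, [8]. For Gaussians with variable widths or covariances, the known theorems reproduce the rates of wavelets and curvelets [6, 4]. Maiorov and Meir [10] proved the lower bound $cn^{s/r}/\log n$ for the logistic function and for piecewise polynomials.

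Two ways of improving on (2.3) are well known. One is to build an activation function that contains a dense list of functions as pieces of its graph. This gives the order $n^{(s-d)/r}$ for $d<s$ [11, 5]. The other is to use several hidden layers to decode stored information [20, 16]. We know of no published improvement on (2.3) with one hidden layer for the activation functions treated here.

## 3 A GENERAL THEOREM

Let $H$ be a separable real Hilbert space with norm $|\cdot|$. For a seminorm $p$ on $H$, let $\ell(p)$ be the supremum of $\mathbf E\,p(Z)$ over standard Gaussian vectors $Z$ in finite dimensional subspaces of $H$.

THEOREM 3.1. *There are absolute constants $c,\kappa_0>0$ with the following property. Let $g$ be a bounded random element of $H$ and $C:=\mathbf E\,g\otimes g$. Suppose that $D\ge1$, $0<\kappa\le\kappa_0$ and*

$$(3.1)\qquad \log\det(I+C)<D,\qquad \mathbf E\langle g,g'\rangle^4<\kappa D^3 .$$

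*Let $f=\mathbf E(wg)$, where $w$ is a square integrable real random variable, and let $p\le\beta|\cdot|$ be a seminorm, $\beta>0$. Then there is a linear combination $P$ of at most*

$$(3.2)\qquad c\Big(1+\frac{D}{\log(1/\kappa)}+(D\,\mathbf Ew^2)^{1/2}\Big)$$

*values of $g$ such that*

$$(3.3)\qquad p(f-P)\le c\big(\ell(p)+\beta\kappa^{1/4}\sqrt D\big).$$

To illustrate, let $u$ be a random unit vector in $\mathbf R^M$ with $\mathbf E\,u\otimes u=I/M$ and $\mathbf E\langle u,u'\rangle^4\le M^{-1-\delta}$. Let $M$ be large, put $L=\log M$, and normalize $|f|=L\sqrt M$. Take
$$g=L^2\sqrt M\,u,\quad w=L^{-4}\langle f,g\rangle,\quad D=5M\log L,\quad \kappa=M^{-\delta/2},\quad p=|\cdot|.$$
The theorem shows that every $f$ is within $c|f|/L$ of a combination of $\mathcal O(M\log L/L)$ values of $u$. By the volume bound of Mulayoff and Michaeli [14, Theorem 1], no dictionary of polynomial size achieves this accuracy with a smaller order of terms.

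Upper bounds of this kind are known for specially constructed dictionaries [14] and for random ones [17]. Here one moment condition suffices. We prove a central limit theorem with fewer summands than dimensions, whose coefficients vary from step to step as in sparse regression codes [17]. Replacing one summand at a time by a Gaussian, with a comparison of densities, follows Lindeberg and Zhai [21]. The identity that starts the next proof is standard in statistics [7].

LEMMA 3.2. *In a Euclidean space, let $Z$ be standard Gaussian and let $X$ be symmetric, with $|X|\le T$ and $q:=\mathbf E\langle X,X'\rangle^4\le1/16$. Let $G$ be centered Gaussian with the covariance of $X$, and let $Z,X,G$ be independent. Then for every $1$-Lipschitz $F$,*
$$|\mathbf EF(Z+X)-\mathbf EF(Z+G)|\le(2qe^{T^2})^{1/2}.$$

PROOF. The density of $Z+X$ relative to the law $\gamma$ of $Z$ is $\rho_X(z)=\mathbf E\exp(\langle z,X\rangle-|X|^2/2)$. With $m_j(X):=\mathbf EX^{\otimes j}$,
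$$\int\rho_X\rho_G\,d\gamma=\mathbf Ee^{\langle X,G\rangle}=\sum_j\frac{\langle m_j(X),m_j(G)\rangle}{j!},$$
and similarly for $\rho_X^2$ and $\rho_G^2$. The odd moments vanish, and those of orders $0$ and $2$ agree. Hence, with $h(u)=\cosh u-1-u^2/2$,
$$\int(\rho_X-\rho_G)^2d\gamma=\sum_{j\ge4}\frac{|m_j(X)-m_j(G)|^2}{j!}\le2\,\mathbf Eh(\langle X,X'\rangle)+2\,\mathbf Eh(\langle G,G'\rangle).$$
The first expectation is at most $qe^{T^2}/24$. Let $\Gamma$ be the common covariance and $b=\operatorname{tr}\Gamma^2=\mathbf E\langle X,X'\rangle^2\le\sqrt q\le1/4$. The second expectation is
$$\det(I-\Gamma^2)^{-1/2}-1-b/2\le(1-b)^{-1/2}-1-b/2\le b^2/2\le q/2 .$$
These bounds also justify the expansions. So $\int(\rho_X-\rho_G)^2d\gamma\le2qe^{T^2}$. The function $\rho_X-\rho_G$ has mean zero, and $\operatorname{Var}F(Z)\le1$ by the Gaussian Poincaré inequality. The Cauchy–Schwarz inequality finishes the proof. ∎

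PROOF OF THEOREM 3.1. Replace $g$ by the nearest of the first $k$ points of a dense sequence in its range. As $k\to\infty$, the operator $C$ converges in trace norm, and $f$ and the fourth moment converge. Since (3.1) is strict, we may assume that $g$ takes finitely many values and that they span $H$.

For $\mu>0$, to be chosen at the end, put
$$\Phi(y):=\inf\{p(y-P)+\mu m:\ m\ge0,\ P\text{ a linear combination of }m\text{ values of }g\}.$$
This function is even and subadditive, so $|\Phi(y+v)-\Phi(y)|\le\Phi(v)$. Moreover $\Phi\le p$, and $\Phi(v)\le\mu$ whenever $v$ is a multiple of a value of $g$.

For $0\le\tau\le1$, let $\Sigma_\tau=I+\tau C$ and $\langle u,v\rangle_\tau=\langle u,\Sigma_\tau^{-1}v\rangle$. Let $Y_\tau$ be centered Gaussian with covariance $\Sigma_\tau$; it is standard for this inner product. The function $J(\tau)=\log\det\Sigma_\tau$ is concave, and
$$J'(\tau)=\mathbf E|g|_\tau^2,\qquad \tau J'(\tau)\le J(\tau)<D .$$
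Set
$$\Phi_\tau(y):=\mathbf E\,\Phi(y+Y_\tau),\qquad e(\tau):=\mathbf E\,\Phi_\tau(Y_\tau)=\mathbf E\,\Phi(\sqrt2\,Y_\tau).$$

*Step 1: moving the mean.* Differentiating the Gaussian density gives $\partial_v\Phi_\tau(y)=\mathbf E[\Phi(y+Y_\tau)\langle v,Y_\tau\rangle_\tau]$. Let $v\neq0$ be a value of $g$. Write $Y_\tau=\zeta v/|v|_\tau+Y^\perp$, with $\zeta$ standard normal and independent of $Y^\perp$. Then
$$|\partial_v\Phi_\tau(y)|=|v|_\tau\,\big|\mathbf E\big[\zeta\,(\Phi(y+Y_\tau)-\Phi(y+Y^\perp))\big]\big|\le\mu|v|_\tau .$$
By linearity in $v$ and the Cauchy–Schwarz inequality,

$$(3.4)\qquad |\partial_v\Phi_\tau|\le\mu\,(J'(\tau)\,\mathbf E\omega^2)^{1/2}\quad\text{whenever } v=\mathbf E(\omega g).$$

An arbitrary $v$ equals $\Sigma_\tau^{-1}v+\mathbf E(\omega g)$ with $\omega=\tau\langle g,v\rangle_\tau$. Here $|\Sigma_\tau^{-1}v|\le|v|_\tau$ and $\mathbf E\omega^2\le\tau|v|_\tau^2$. Therefore $\Phi_\tau$ is Lipschitz for $|\cdot|_\tau$, with constant $\beta+\mu\sqrt D$.

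*Step 2: increasing the covariance.* Let $T^2=\frac14\log(1/\kappa)$. Fix $\tau<1$ and put $\rho^2=|g|_\tau^2+D$ and $b=\mathbf E\rho^2=J'(\tau)+D$. Draw $g$ from its law reweighted by $\rho^2/b$, and let $X=\pm Tg/\rho$ with an independent fair sign. Then $|X|_\tau\le T$, and $X$ has covariance $2\Delta C$, where $\Delta=T^2/(2b)$.

Since $\Sigma_\tau^{-1/2}$ is a contraction,
$$\mathbf E\langle g,g'\rangle_\tau^4=\big|(\Sigma_\tau^{-1/2})^{\otimes4}\,\mathbf Eg^{\otimes4}\big|^2\le\big|\mathbf Eg^{\otimes4}\big|^2<\kappa D^3 .$$
As $\rho^2\ge D$ and $b\ge D$, it follows that $\mathbf E\langle X,X'\rangle_\tau^4\le T^8\kappa/D$. If $\kappa_0$ is small, Lemma 3.2 applies for $\langle\cdot,\cdot\rangle_\tau$, and its bound is at most $\kappa^{1/4}/\sqrt D$.

Now $\mathbf E\Phi_\tau(Y_\tau+G)=e(\tau+\Delta)$. On the other hand $\mathbf E\Phi_\tau(Y_\tau+X)\le e(\tau)+\mu$, because $X$ is a multiple of a value of $g$. By Step 1,

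$$(3.5)\qquad e(\tau+\Delta)\le e(\tau)+2\mu+\beta\kappa^{1/4}/\sqrt D .$$

If $\tau+\Delta$ would exceed $1$, we shrink $X$ by a constant factor so that the step ends at $1$. The same bound holds for this shorter step.

*Step 3: counting the steps.* We have $\|C\|_{\rm op}^4\le(\operatorname{tr}C^2)^2\le\mathbf E\langle g,g'\rangle^4<\kappa D^4$. Hence $\Delta\|C\|_{\rm op}\le T^2\kappa^{1/4}\le1$. During a step the matrix $\Sigma$ therefore stays below $2\Sigma_\tau$, and $J'$ stays above $J'(\tau)/2$. Each full step thus increases $J(\tau)+D\tau$ by at least $\Delta b/2=T^2/4$. The total increase is less than $2D$, so we pass from $0$ to $1$ in $k\le1+8D/T^2$ steps.

By subadditivity and (3.4),
$$\Phi(f)\le\mathbf E\Phi_1(f+Y_1)+e(1)\le2e(1)+\mu(D\,\mathbf Ew^2)^{1/2}.$$
Since $e(0)\le\sqrt2\,\ell(p)$, inequality (3.5) gives $\Phi(f)\le\mu m_0+\eta$, where
$$m_0=4k+(D\,\mathbf Ew^2)^{1/2},\qquad \eta=3\ell(p)+2k\beta\kappa^{1/4}/\sqrt D .$$
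Neither number depends on $\mu$. Take $\mu=\eta/m_0$. Some $P$ with $m$ terms then has $p(f-P)+\mu m\le3\eta$, so $m\le3m_0$ and $p(f-P)\le3\eta$. As $k\le cD$, these are (3.2) and (3.3). ∎

## 4 A CRITERION FOR ACTIVATION FUNCTIONS

From now on $N$ is large and $L=\log N$. Let $B_N$ be the space of real $F\in L^2(\mathbf R^s)$ whose Fourier transform is supported in $N/2\le|\xi|\le2N$. Fix a smooth $\chi$, $0\le\chi\le1$, equal to $1$ on $Q$ and supported in $2Q$. Let $H_N$ be the Hilbert space obtained from smooth functions with the inner product

$$(4.1)\qquad \langle u,v\rangle_N:=\sum_{|\alpha|\le s+1}N^{-2|\alpha|}\int\chi\,\partial^\alpha u\,\partial^\alpha v\,dx .$$

The Sobolev inequality on cubes of side about $1/N$ gives

$$(4.2)\qquad \|u\|+N^{-1}\|\nabla u\|\le cN^{s/2}|u|_N .$$

Let $Z$ be standard Gaussian in a finite dimensional subspace of $H_N$. By (4.2), the standard deviations of $Z(x)$ and $Z(x)-Z(y)$ are at most $cN^{s/2}$ and $cN^{s/2+1}|x-y|$ on $Q$. Dudley's entropy bound then yields

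$$(4.3)\qquad \ell(\|\cdot\|)\le cN^{s/2}\sqrt L .$$

Let $0\le\varepsilon\le1$. We call $\phi$ *redundant with exponent $\varepsilon$* if there are $c,\delta>0$ and, for each large $N$, a random network $g$ with at most $c$ neurons, smooth on $2Q$, with the following properties.

**(R1)** Always $|g|_N\le L^c$, and $\mathbf E\,g(x)^2\le L^c$ for $x\in Q$.

**(R2)** For each $F\in B_N$ there is a real random variable $w$ with $\mathbf Ew^2\le L^cN^s\|F\|_2^2$ and $\|F-\mathbf E(wg)\|\le\|F\|_2/N$.

**(R3)** $\mathbf E\langle g,g'\rangle_N^4\le N^{-s-\delta}$.

**(R4)** For every $b>0$ and all $N\ge N_0(b)$, we can write $g=g_1+g_2$ on $2Q$, where $\mathbf E|g_2|_N^2\le L^{-b}$, the function $g_1$ is entire, and $\mathbf E|g_1(z)|^2\le\exp(c_bNL^\varepsilon)$ when $|z_1|=\dots=|z_s|=4$.

The essential condition is (R3). For an orthonormal system of $N^s$ functions, its left side would be exactly $N^{-s}$.

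THEOREM 4.1. *If $\phi$ is redundant with exponent $\varepsilon$ and satisfies (2.3) for every $r$, then for every $r\ge1$,*

$$(4.4)\qquad \tilde E_{n,\phi}(W_r^s)\le c\,n^{s/r}(\log n)^{s\varepsilon-1}\log\log n .$$

Let $V_M$ be the Fourier multiplier $v(\xi/M)$, where $v$ is smooth, real and even, equal to $1$ for $|\xi|\le1$ and to $0$ for $|\xi|\ge2$. For dyadic $M$ and real $u\in L^2$, put $u_M=V_Mu-V_{M/2}u\in B_M$. We first prove a crude estimate by Maurey's sampling method (cf. [1]). It will serve to remove small remainders.

LEMMA 4.2. *Let $\phi$ be redundant and $0<\eta<1$. For every $u\in H_N$ there is a network $P$ with at most $cN^s/L$ neurons such that $\|u-P\|\le cN^\eta|u|_N$.*

PROOF. Let $|u|_N=1$. Extend $u$ from $Q$ to $\mathbf R^s$ by an operator bounded on both $L^2$ and $H^{s+1}$. Then $\|u\|_2\le c$ and $\|u_M\|_2\le c\min(1,(N/M)^{s+1})$.

A function with spectrum in $|\xi|\le2M$ has supremum at most $cM^{s/2}$ times its $L^2$ norm. Hence the low frequency part $V_{M_0}u$, with $M_0\asymp N^{\eta/s}$, is $\mathcal O(N^{\eta/2})$, and the sum of the pieces with $M>N^2$ is $\mathcal O(1)$. We discard both. There remain $\mathcal O(L)$ pieces.

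For one such piece, take $g$ and $w$ from (R2) at frequency $M$. We may assume $W:=(\mathbf Ew^2)^{1/2}>0$. Reweight the probability by $(w^2+W^2)/(2W^2)$, and let $X=2W^2wg/(w^2+W^2)$. The mean of $X$ is the original $\mathbf E(wg)$, and $|X|\le W|g|$. By (R1) and (4.2),
$$\operatorname{Var}X(x)\le L^cW^2,\qquad \|X\|+M^{-1}\|\nabla X\|\le L^cM^{s/2}W .$$
Average $\nu=\lceil N^s/L^2\rceil$ independent copies. Apply Bernstein's inequality on a grid of mesh $N^{-2s-2}$, and the gradient bound between grid points. Some average differs from the mean, uniformly on $Q$, by at most
$$L^cW\big(\nu^{-1/2}+M^{s/2}\nu^{-1}\big)\le L^c\big((M/N)^{s/2}+(M/N)^s\big)\|u_M\|_2\le L^c .$$
The error in (R2) is $\mathcal O(1)$. Summing over the pieces proves the lemma. ∎

PROPOSITION 4.3. *Let $\phi$ be redundant with exponent $\varepsilon$, and let $a>0$. For large $N$ and every $F\in B_N$, there is a network $P$ with at most $cN^sL^{s\varepsilon-1}\log L$ neurons such that $\|F-P\|\le L^{-a}\|F\|_2$.*

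PROOF. Normalize $\|F\|_2=N^{s/2}L^{a+1}$. Take $w$ from (R2) and let $f=\mathbf E(wg)$. Put
$$\tilde g=N^{s/2}L^bg,\qquad \tilde w=N^{-s/2}L^{-b}w,$$
where the constant $b$ is so large that $\mathbf E\tilde w^2\le N^s/L^2$. We check (3.1) for $\tilde g$ in $H_N$.

Use (R4) with exponent $2b$, and write $g_1=\sum a_\alpha z^\alpha$. By Parseval's identity, $\sum16^{|\alpha|}\mathbf E|a_\alpha|^2\le\exp(cNL^\varepsilon)$. Also $|x^\alpha|_N\le c(1+|\alpha|)^{s+1}2^{|\alpha|}$. So the Taylor remainder after degree $K$ has mean square norm at most $c\,2^{-K}\exp(cNL^\varepsilon)$. Take $K$ to be a large multiple of $NL^\varepsilon$. The polynomials of degree at most $K$ then form a space of dimension $D_0\asymp N^sL^{s\varepsilon}$, from which $\tilde g$ has mean square distance at most $cN^s$.

Complete an orthonormal basis of this space to a basis $(e_i)$ of $H_N$. For $C=\mathbf E\,\tilde g\otimes\tilde g$, concavity of the logarithm gives
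$$\log\det(I+C)\le\sum_i\log(1+\langle Ce_i,e_i\rangle_N)\le D_0\log(1+\operatorname{tr}C/D_0)+cN^s .$$
By (R1), $\operatorname{tr}C\le N^sL^c$. The first part of (3.1) therefore holds with $D=cN^sL^{s\varepsilon}\log L\ge N^s$. By (R3), $\mathbf E\langle\tilde g,\tilde g'\rangle_N^4\le N^{3s-\delta}L^{8b}$, so the second part holds with $\kappa=N^{-\delta/2}$.

Apply Theorem 3.1 with $\beta=N^{\delta/16}$ and
$$p(y)=\inf\{\|y_0\|+\beta|y_1|_N:\ y=y_0+y_1\text{ in }H_N\}.$$
The number (3.2) is at most $cD/L$. Since $\beta\kappa^{1/4}\sqrt D\le N^{s/2}$, estimate (4.3) bounds (3.3) by $cN^{s/2}\sqrt L$. We obtain a network $P_1$ with at most $cD/L$ neurons and
$$f-P_1=y_0+y_1,\qquad \|y_0\|+N^{\delta/16}|y_1|_N\le cN^{s/2}\sqrt L .$$
We may assume $\delta<1$. Approximate $y_1$ by a network $P_2$ from Lemma 4.2, with $\eta=\delta/16$. For large $N$,
$$\|F-P_1-P_2\|\le\|F\|_2/N+cN^{s/2}\sqrt L\le L^{-a}\|F\|_2 .\qquad∎$$

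PROOF OF THEOREM 4.1. Extend $f\in W_r^s$ to a function supported in $2Q$ with $C^r$ norm at most $c$. Let $N$ and $M_0\asymp N/L^2$ be dyadic, and write
$$f=V_{M_0}f+\sum_{M_0<M\le N}f_M+(f-V_Nf).$$
The standard estimates for these multipliers give $\|f-V_Nf\|\le cN^{-r}$ and $\|f_M\|_2\le cM^{-r}$. They also bound the derivatives of $V_{M_0}f$ up to order $2r$ by $cM_0^r$.

By (2.3) with smoothness $2r$, a network with $c(N/L)^s$ neurons approximates $V_{M_0}f$ within $c(N/L)^{-2r}M_0^r\le cN^{-r}$. Apply Proposition 4.3 to each $f_M$ with $a=2r$, noting that $\log M\asymp L$. These errors sum to at most $cL^{-2r}M_0^{-r}\le cN^{-r}$. The numbers of neurons sum to at most $cN^sL^{s\varepsilon-1}\log L$. Choosing a suitable $N\asymp n^{1/r}$ gives (4.4). ∎

## 5 APPLICATIONS

As in [13], we ask that some finite combination of neurons decay at infinity. Suppose that there is a nonzero, infinitely differentiable function of two variables

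$$(5.1)\qquad \psi(u)=\sum_{j=1}^ka_j\phi(A_ju+t_j),\qquad |\partial^\alpha\psi(u)|\le c_\alpha(1+|u|)^{-5}\ \text{ for all }\alpha,$$

where the $A_j$ are $d\times2$ matrices. We say that $\psi$ is *regular* if, for some $\gamma>0$ and all large $R$,

$$(5.2)\qquad e^{-c_2R^\gamma}\le\int_{|y|>R}|\hat\psi(y)|^2dy\le e^{-c_1R^\gamma}.$$

THEOREM 5.1. *Let $r\ge1$.*

*(a) If $s\ge3$ and (5.1) holds, then $\tilde E_{n,\phi}(W_r^s)\le c_\eta\,n^{s/r}(\log n)^{\eta-1}$ for every $\eta>0$.*

*(b) If, in addition, $\psi$ is regular, then*

$$(5.3)\qquad \tilde E_{n,\phi}(W_r^s)\le c\,n^{s/r}\,\frac{\log\log n}{\log n}.$$

*(c) If $d=1$ and $\phi(x)=\cos(x^2+\theta)$ for all large $x$, where $\theta$ is a constant, then (5.3) holds for every $s\ge1$.*

Part (b) covers the following functions.

- For the Gaussian with $d\ge2$, take $\psi(u)=e^{-|u|^2/2}$ and $\gamma=2$. When $d=s$, a small perturbation makes all the weight matrices invertible.
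- For $\phi(x_1,x_2)=\sigma(x_1)\sigma(x_2)$ with $\sigma(x)=(1+e^{-x})^{-1}$, take $\psi(u)=\prod_i(\sigma(u_i+1)-\sigma(u_i-1))$. Then $\hat\psi(y)=c\prod_i\sin y_i/\sinh\pi y_i$, and $\gamma=1$.
- For $d\ge3$ and a positive integer $k$, let $\phi(x)=|x|^k$ if $k$ is odd and $|x|^k\log|x|$ if $k$ is even. Let $\psi$ be the difference of order $k+6$ in $u_1$ of $\phi(u_1,u_2,1,0,\dots,0)$. Before differencing, the Fourier transform off the origin is a nonzero multiple of $|y|^{-k/2-1}K_{k/2+1}(|y|)$; see [19, Theorem 8.15], and differentiate in the exponent for even $k$. Again $\gamma=1$.

After a shift of the variable, part (c) covers the activation $\sin((|x|+1)x)$ proposed in [9]. Table 1 collects these results and those of Section 6.

Table 1: Number of neurons needed for accuracy $1/n$ on $W_r^s$, up to constants

| Function $\phi$ | Lower bound | Upper bound | Remarks |
|---|---|---|---|
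| $\sin x$ | $n^{s/r}$ | $n^{s/r}$ | $d=1$ |
| $\exp(-\lvert x\rvert^2/2)$ | $n^{s/r}$ | $n^{s/r}$ | $d=s$, all $A_j=I$ |
| $\exp(-\lvert x\rvert^2/2)$ | $n^{s/r}/\log n$ | $n^{s/r}\log\log n/\log n$ | $d\ge2$, $s\ge3$ |
| $\sigma(x_1)\sigma(x_2)$ | $n^{s/r}/\log n$ | $n^{s/r}\log\log n/\log n$ | $d=2$, $s\ge3$ |
| $\cos x^2$ | $n^{s/r}/\log n$ | $n^{s/r}\log\log n/\log n$ | $d=1$, $s\ge1$ |
| $\lvert x\rvert^k$ or $\lvert x\rvert^k\log\lvert x\rvert$, as above | – | $n^{s/r}\log\log n/\log n$ | $d\ge3$, $s\ge3$ |
| Any $\phi$ with (5.1) | – | $n^{s/r}/(\log n)^{1-\eta}$ | $s\ge3$, $\eta>0$ |

PROOF OF (a) AND (b). The restriction of $\psi$ to a suitable line is smooth and not a polynomial, so $\phi$ satisfies (2.3). By Theorem 4.1, it suffices to prove redundancy with every exponent $\varepsilon>0$ in case (a), and with exponent $0$ in case (b).

Choose $R$ so that $\int_{R\le|y|\le2R}|\hat\psi|^2\ge L^{-c}$. In case (a) a fixed $R$ will do. In case (b), put $R_0=(\log L)^{1/\gamma}$. By (5.2), the mass beyond $R_0$ is at least $L^{-c_2}$, and boundedly many dyadic annuli carry half of it. So we can take $R\asymp R_0$.

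Define $\psi_R$ by
$$\hat\psi_R(y)=\big(\sin^2(y_1/R)+\sin^2(y_2/R)\big)^s\,\hat\psi(y).$$
This is a combination of at most $5^s$ translates of $\psi$, with bounded shifts and coefficients. It therefore obeys the bounds (5.1) uniformly. The multiplier is bounded below on $R\le|y|\le2R$ and is at most $c\min(1,|y|^{2s})$.

Choose three independent random parameters:

- $\lambda$, uniform on $[N/(4R),2N/R]$;
- $U$, the first two rows of a Haar distributed orthogonal $s\times s$ matrix;
- $t\in\mathbf R^2$, with density $q(t)=cN^{-2}(1+|t|/N)^{-3}$.

Put
$$g(x)=q(t)^{-1/2}\,\psi_R(\lambda Ux+t).$$

*Verification of (R1).* On $2Q$ we have $1+|t|/N\le c(1+|\lambda Ux+t|)$. Hence

$$(5.4)\qquad N^{-|\alpha|}|\partial^\alpha g(x)|\le cN(1+|\lambda Ux+t|)^{-3},\qquad|\alpha|\le s+1 .$$

This gives $|g|_N\le cN/\lambda\le cR$. Also $\mathbf Eg(x)^2=\|\psi_R\|_2^2\le c$.

*Verification of (R2).* For fixed $y\ne0$, the vector $\xi=\lambda U^Ty$ has a radial density $\pi_y$, and

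$$(5.5)\qquad \pi_y\le c\,\big(R/(N|y|)\big)^s .$$

If $R\le|y|\le2R$, then $\pi_y\ge cN^{-s}$ on the shell $N/2\le|\xi|\le2N$. So $v:=\int|\hat\psi_R(y)|^2\pi_y\,dy$ is at least $L^{-c}N^{-s}$ there. Given $F\in B_N$, let $h=\hat F/v$ on the shell and $h=0$ elsewhere. Define, in the $L^2$ sense,
$$W(t)=(2\pi)^{-2}\int h(\lambda U^Ty)\,\overline{\hat\psi_R(y)}\,e^{-iy\cdot t}dy .$$
Plancherel's theorem gives
$$\mathbf E_{\lambda,U}\int W(t)\psi_R(\lambda Ux+t)\,dt=\int h(\xi)v(\xi)e^{i\xi\cdot x}d\xi=F(x),$$
$$\mathbf E_{\lambda,U}\int|W|^2dt=c\int|h|^2v\,d\xi\le L^cN^s\|F\|_2^2 .$$
Thus $w=q(t)^{-1/2}\operatorname{Re}W(t)$ satisfies (R2), with no error.

*Verification of (R3).* Fix $\lambda'$ and $U'$. Since $s\ge3$, there is a unit vector $e$ with $U'e=0$. On a line parallel to $e$, the bound (5.4) for $g'$ is constant, while the argument of $\psi_R$ in $g$ moves at speed $\lambda|Ue|$. Integrating first along these lines, we find that for all $t,t'$,

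$$(5.6)\qquad |\langle g,g'\rangle_N|\le cR^2\min\big(1,(\lambda|Ue|)^{-1}\big).$$

Put $\xi=\lambda U^Ty$, $\xi'=\lambda'U'^Ty'$ and $\Psi(y)=|\hat\psi_R(y)|^2(1+|y|)^{2s+2}$. Plancherel's theorem in $(t,t')$ gives

$$(5.7)\qquad \mathbf E_{t,t'}\langle g,g'\rangle_N^2\le c\iint\Psi(y)\Psi(y')\,|\hat\chi(\xi+\xi')|^2\,dy\,dy' .$$

We multiply (5.7) by the square of (5.6), and average over $\lambda,U$ with $y,y'$ fixed.

First condition on $\lambda$ and $v_1=U^Ty/|y|$, which determine $\xi$. Let $y^\perp$ be $y$ rotated through a right angle. Then $v_2=U^Ty^\perp/|y|$ is uniform on the unit sphere of $v_1^\perp$, a space of dimension at least two. Write $e=v_1\cos\vartheta+e_0\sin\vartheta$ with a unit vector $e_0\perp v_1$. We have
$$|Ue|^2=\cos^2\vartheta+(v_2\cdot e_0)^2\sin^2\vartheta\ge(v_2\cdot e_0)^2 .$$
So the conditional probability that $|Ue|\le z$ is at most $cz$. The conditional mean of the squared minimum in (5.6) is therefore at most $c/\lambda\le cR/N$.

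Next, (5.5) gives $\mathbf E|\hat\chi(\xi+\xi')|^2\le c(R/(N|y|))^s$. The integrals of $\Psi(y)$ and $\Psi(y)|y|^{-s}$ are bounded uniformly in $N$, the second because of the multiplier. Altogether,
$$\mathbf E\langle g,g'\rangle_N^4\le cR^4(R/N)^{s+1}\le N^{-s-1/2}.$$

*Verification of (R4).* Split $\hat\psi_R$ at $|y|=R_1$. Let $g_1$ and $g_2$ be formed, as $g$ was, from the inner and outer parts. By Plancherel's theorem in $t$, for $|z_i|=4$,
$$\mathbf E|g_1(z)|^2\le c\exp(cNR_1/R),\qquad \mathbf E|g_2|_N^2\le c\int_{|y|>R_1}\Psi(y)\,dy .$$
In case (a), take $R_1=L^\varepsilon$. The last integral decays faster than every power of $L$, since all derivatives of $\psi$ lie in $L^2$. In case (b), (5.2) and the Cauchy–Schwarz inequality bound the integral by $ce^{-c_1R_1^\gamma/2}$. We take $R_1$ to be a sufficiently large constant multiple of $R$, depending on $b$. ∎

PROOF OF (c). Estimate (2.3) holds, so we need only prove redundancy with exponent $0$. Let $\Lambda_0=N^{1/(4s)}$. Choose $\Lambda\in[\Lambda_0,2\Lambda_0]$, $\nu\in[N/4,4N]$ and $\omega\in S^{s-1}$ independently and uniformly. Put
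$$g=\cos\Theta,\qquad \Theta(x)=\Big(\sqrt\Lambda\,\omega\cdot x+\frac{\nu}{2\sqrt\Lambda}\Big)^2+\theta=\Lambda(\omega\cdot x)^2+\xi\cdot x+\text{const},$$
where $\xi=\nu\omega$. On $2Q$ this is a single neuron, because the expression being squared is large and positive. Condition (R1) is immediate. Condition (R4) holds with $g_2=0$, since the constant in $\Theta$ is real.

*Verification of (R2).* Let $h$ be smooth, supported in $[1/4,4]$ and equal to $1$ on $[1/3,3]$. We claim that, for $N/2\le\rho\le2N$, $x\in Q$ and every fixed $j$,

$$(5.8)\qquad \int h(\nu/N)\,g(x)\,e^{-i\rho\nu/(2\Lambda)}d\nu=\sqrt{\pi\Lambda}\;e^{i\vartheta(\rho)}e^{i\rho\,\omega\cdot x}+\mathcal O(N^{-j}),$$

where $\vartheta(\rho)=\theta+\pi/4-\rho^2/(4\Lambda)$.

To see this, substitute $z=\sqrt\Lambda\,\omega\cdot x+\nu/(2\sqrt\Lambda)$, and write $h(\nu/N)=h_1(z)$ and $z_0=\rho/(2\sqrt\Lambda)$. The left side becomes
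$$\sqrt\Lambda\,e^{i\rho\,\omega\cdot x}\sum_\pm e^{\pm i(\theta-z_0^2)}\int h_1(z)e^{\pm i(z\mp z_0)^2}dz .$$
The function $h_1$ is a bump at scale $N/\sqrt\Lambda$. On neighborhoods of that scale it equals $1$ around $z_0$ and $0$ around $-z_0$. By stationary phase, the two integrals are $\sqrt\pi e^{i\pi/4}$ and $0$, up to errors smaller than every power of $1/N$. This proves (5.8).

Insert (5.8) into the Fourier inversion formula for $F\in B_N$ in polar coordinates. We obtain $F=\mathbf E(wg)+\mathcal O(N^{s/2-j}\|F\|_2)$ on $Q$, with
$$w=c\,N\Lambda^{-1/2}h(\nu/N)\operatorname{Re}\int_0^\infty\hat F(\rho\omega)\rho^{s-1}e^{-i\vartheta(\rho)}e^{-i\rho\nu/(2\Lambda)}d\rho .$$
By Plancherel's theorem in $\nu$,
$$\mathbf Ew^2\le cN\,\mathbf E_\omega\int_0^\infty|\hat F(\rho\omega)|^2\rho^{2s-2}d\rho\le cN^s\|F\|_2^2 .$$

*Verification of (R3).* We have $\langle g,g'\rangle_N=\operatorname{Re}(I_++I_-)$, where
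$$I_\pm=\int\chi\,p_\pm\,e^{i(\Theta\pm\Theta')}dx .$$
Here $p_\pm$ are polynomials of bounded degree, with bounded constant terms and all other coefficients $\mathcal O(\Lambda_0/N)$. Fix a sign and let $\zeta=\xi\pm\xi'$.

If $|\zeta|\ge\Lambda_0^2$, repeated integration by parts gives $|I_\pm|\le c_j\Lambda_0^{-j}$ for every $j$. In particular $|I_\pm|\le cN^{-s}$.

If $|\zeta|<\Lambda_0^2$, then $|\omega\pm\omega'|\le c\Lambda_0^2/N$, and so
$$|I_\pm|\le c|\hat k(-\zeta)|+c\Lambda_0^3/N,\qquad k(x):=\chi(x)e^{i(\Lambda\pm\Lambda')(\omega'\cdot x)^2}.$$
Van der Corput's lemma in the direction $\omega'$ gives $|\hat k|^2\le c/(1+|\Lambda\pm\Lambda'|)$. Since $\|\hat k\|_2\le c$, the same bound holds for $\int|\hat k|^4$. Its average over $\Lambda$ is at most $cL/\Lambda_0$.

Given $\Lambda$ and the parameters of $g'$, the vector $\zeta$ has density at most $cN^{-s}$. Therefore
$$\mathbf E|I_\pm|^4\le cN^{-s}\big(L/\Lambda_0+\Lambda_0^{2s+12}N^{-4}\big)+cN^{-4s}.$$
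As $\Lambda_0^{2s+12}\le N^{7/2}$, condition (R3) holds with $\delta=1/(5s)$. ∎

## 6 LOWER BOUNDS

The arguments of this section use known methods. The first follows Maiorov and Meir [10]. It rests on Warren's theorem [18]: $K$ real polynomials of degree at most $\Delta$ in $\nu\le K$ variables take at most $(4e\Delta K/\nu)^\nu$ patterns of nonzero signs.

THEOREM 6.1. *Let $\phi$ be the Gaussian, $\sigma(x_1)\sigma(x_2)$ or $\cos x^2$. Then $\tilde E_{n,\phi}(W_r^s)\ge cn^{s/r}/\log n$. Moreover, for fixed $a>0$, approximating every $F\in B_N$ within $L^{-a}\|F\|_2$ requires at least $cN^s\log L/L$ neurons.*

Thus, in these cases, Proposition 4.3 with $\varepsilon=0$ has the exact order, including the double logarithm.

PROOF. Fix $h\ge2\pi\sqrt s$, and let $\mathcal G$ consist of the points $hk/N\in[0,1]^s$ with $k\in\mathbf Z^s$. At $hk/N$, the exponential of a quadratic polynomial has the form
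$$z_0\prod_iz_i^{k_i}\prod_{i\le j}z_{ij}^{k_ik_j},$$
with parameters independent of $k$. A Gaussian neuron has this form with real parameters. A neuron $\cos x^2$ is the real part of such an expression with complex parameters. A logistic factor equals $1/(1+z_0\prod z_i^{k_i})$, with positive denominator.

After clearing denominators, the sign of $P(hk/N)-\theta$, for $P\in\Pi_{m,\phi}$ and fixed $\theta$, is therefore the sign of a polynomial of degree at most $c(N^2+mN)$ in $cm$ real parameters.

Suppose that $H-1$ thresholds cut the line into $H$ open intervals, where $2\le H\le N$. Suppose also that $\Pi_{m,\phi}$ realizes every assignment of intervals to the points of $\mathcal G$. Then

$$(6.1)\qquad m\ge cN^s\log H/\log N .$$

This is trivial if there are more parameters than points. Otherwise Warren's theorem gives $H^{|\mathcal G|}\le N^{cm}$.

Sums of disjoint bumps give functions in $W_r^s$ with arbitrary values $\pm c_1N^{-r}$ on $\mathcal G$. Choose $N\asymp n^{1/r}$ with $c_1N^{-r}>1/n$. The first assertion follows from (6.1) with $H=2$.

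For the second, let $\varphi(x)=\cos x_1\prod_i\frac{\sin(\pi x_i/h)}{\pi x_i/h}$. For numbers $a_k\in[0,1]$ indexed by $\mathcal G$, the function $F(x)=\sum a_k\varphi(Nx-hk)$ lies in $B_N$ and has $F(hk/N)=a_k$. Orthogonality of the translates of the sinc function gives $\|F\|_2\le c$. Hence (6.1) applies with $H\asymp L^a$. ∎

For sine networks with integer frequencies, the next estimate goes back to DeVore and Temlyakov [3]. We include a short rank argument to make the comparison in Table 1 complete.

PROPOSITION 6.2. *For $\phi(x)=\sin x$, and for the Gaussian with all $A_j=I$, the number of neurons needed for accuracy $1/n$ on $W_r^s$ has exact order $n^{s/r}$.*

PROOF. For the sine, the upper bound is (2.3). For the Gaussian, finite differences in $t$ on $(K+1)^s$ nodes approximate $e^{-|x|^2/2}p(x)$ arbitrarily well, for any polynomial $p$ of coordinate degree at most $K$. Jackson's theorem, applied to $fe^{|x|^2/2}$, gives the upper bound.

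For the lower bound, let $N$ be dyadic and $M=N^s$. Let $\rho_j=\pm1$ be the Rudin–Shapiro signs, so that $|\sum_{j<2N}\rho_je^{ij\theta}|\le c\sqrt N$. Put $\rho_k=\prod_i\rho_{k_i}$. The matrix $S=(\rho_{k+l})$, with $k,l\in\{0,\dots,N-1\}^s$, has operator norm at most $c\sqrt M$ and Frobenius norm $M$.

Let $\omega=1$ for the sine and $\omega=e^{|x|^2/2}$ for the Gaussian. Choose $f\in W_r^s$ with $(\omega f)(k/2N)=c_1N^{-r}\rho_k$ for $0\le k_i<2N$. If $P$ has $m$ neurons, then $\omega P$ is a sum of at most $2m$ exponentials of linear functions. So the matrix $\big((\omega P)((k+l)/2N)\big)$ has rank at most $2m$.

If $\|f-P\|\le c_2N^{-r}$ with $c_2$ small, a multiple of this matrix is within $1/2$ of $S$ in every entry. The Eckart–Young theorem gives $M^2/4\ge M^2-cmM$, so $m\ge cN^s$. ∎

## 7 CONCLUSIONS

Smoothness alone does not determine how many neurons an activation function needs. Classical activation functions whose neurons form a sufficiently redundant family save almost a full logarithm over the sine. They do so with one hidden layer, in the uniform norm, for every order of smoothness. In dimension at least three, the free matrices introduced in [13] supply this redundancy.

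For the Gaussian, the product of two logistic functions and $\cos x^2$, we have found the exact order on the band-limited classes of Theorem 6.1. On $W_r^s$ our upper and lower bounds still differ by a factor $\log\log n$. We have not settled the Gaussian in dimension two or the logistic function with $d=1$. Our proof establishes that the networks exist but gives no efficient way to train them.
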